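# Polynomial Time Universal Measures and Learning Under All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal measure **M** predicts every effective source with bounded regret, on every infinite sequence and for all time, but it is not computable. We determine when the same can be done in polynomial time for polynomial time sources. It can be done if and only if two conditions hold: complexity-theoretic pseudorandom generators exist, and strings that are compressible *relative to an arbitrary given string* can be told from random strings in polynomial time. Given the generators, the second condition is equivalent to learning all efficiently computable concepts under *all* distributions, at the rate guaranteed by Bayesian inference. One fixed simple source is complete for the problem.

We also classify the other possibilities. Assume the generators, and allow predictors to use a precomputed table of polynomial size. Then the best regret against the complete source, for predictors of size $n^a$ with $a$ large, is bounded, or $n^{\Theta(1/a)}$, or has exponent 1. No other behavior can occur.

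## 1. Introduction

Li and Vitányi [LV] proposed to relax Valiant's requirement [V] that a learner succeed under every distribution. They keep only the *simple* distributions: those dominated by the universal distribution **m** on finite strings, or by the universal measure **M** on infinite sequences [ZL]. Domination is what makes these objects useful. If $\mathbf M(x)\ge 2^{-k}Q(x)$ for all $x$, then predicting with **M** costs at most $k$ bits more than predicting with $Q$, however long the sequence runs. Solomonoff's convergence theorem [So] follows from this inequality.

Neither **m** nor **M** is computable. Accordingly, [LV] gives a polynomial time version of the discrete theory, and suggests that the continuous theory can be treated in the same way. Two problems remain.

(1) The time bounded universal distribution of [LV] is only shown to be computable in exponential time. What does it take to obtain the domination property of **M** from a measure computable in polynomial time?

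(2) Simplicity was meant to make learning easier. Is it easier to dominate the polynomial time sources than to learn under all distributions?

For (1), cryptographic assumptions rule out domination, on finite strings [BCGL, Sc, Y] and on infinite sequences [NPAS]. If one-way functions do not exist, then typical outputs of a sampler can be extrapolated [IL, HN2]. The strongest published positive result we know is due to Hirahara and Nanashima [HN3]; see also [GNO]. From an average-case algorithm for time bounded Kolmogorov complexity, they extrapolate every unknown efficient source. Their number of rounds is fixed in advance, and the forecast is accurate in most rounds for most outputs of the source. This does not give a bound on the total regret over an infinite sequence.

For (2), the evidence has suggested that the answer is yes. If NP is easy on average, then all circuits are learnable under samplable distributions [HN1, GK]. Relative to an oracle, this does not extend to all distributions [HN1]. Further separations appear in [BKLST].

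### 1.1. A Complete Source

We answer (1) with an exact characterization. It shows that the answer to (2) is no.

There is one explicit polynomial time source $Q^*$ with the following property. If a polynomial time predictor has regret $O(\log n)$ against $Q^*$, then every polynomial time source can be predicted with arbitrarily small constant regret. Moreover, every concept with a fast $k$-bit program can then be learned to expected error $\varepsilon$ from about $k/\varepsilon$ examples, under every distribution, simple or not. Conversely, a learner with the corresponding bound on its logarithmic loss, together with a pseudorandom generator, yields the predictor.

The reason is that a predictor has no horizon. It must bet on the first $n$ bits in time polynomial in $n$, whereas the source may return to those bits much later. An arbitrary string can therefore be hidden in a prefix on which the predictor gains almost nothing. Afterwards the predictor has to compete with all programs that know this string.

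For the converse we must join predictors of increasing horizons without paying at each junction. We carry along a sampler for the hidden state of the source, and use that sampler as the condition for the next predictor.

### 1.2. Basics of Prediction

**Notation.** Strings are binary, $l(x)$ is the length of $x$, and $\Lambda$ is the empty string. We write $u\preceq v$ if $u$ is a prefix of $v$. Logarithms have base 2. For a circuit $C$, let $Q_C$ be its output distribution on uniform inputs.

(1) A *measure* is a nonnegative function with $\mu(\Lambda)=1$ and $\mu(x)=\mu(x0)+\mu(x1)$. Put $\mu(y\mid x)=\mu(xy)/\mu(x)$. A *predictor* is a positive, rational valued measure that is exactly computable in polynomial time. A predictor *with advice* is computed by circuits of polynomial size.

(2) A *source* is a probabilistic machine that writes an infinite sequence, and always writes the $n$th bit within polynomially many steps. We identify it with its measure $Q$. The *regret* of $\mu$ against $Q$ is
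$$R(n)=\max_{l(x)\le n}\log\frac{Q(x)}{\mu(x)}.$$
Thus $\mu$ dominates $Q$ exactly when the regret is bounded.

(3) Fix a universal monotonic machine with polynomial simulation overhead, and feed it coin flips. For a polynomial $g$, let $\mathbf M_g(x)$ be the probability that, for each $i\le l(x)$, it has written the first $i$ bits of $x$ by step $g(i)$. Every source is dominated by some $\mathbf M_g$. Conversely, $\mathbf M_g$ is bounded above by the source that simulates the machine and writes zeros once a deadline is missed.

(4) Fix a universal prefix machine $U$ with a separate tape for a condition $z$. It simulates each such machine with constant overhead in program length and polynomial overhead in time. Let $K^t(y\mid z)$ be the least length of a program on which $U$, given $z$, prints $y$ and halts within $t$ steps. Put $K^t(y)=K^t(y\mid\Lambda)$.

**Definition.** A *conditional test* is a probabilistic polynomial time algorithm $T(y,z,1^t)$, with a constant $c$, such that the following hold for all $t\ge2$, $1\le N\le t$ and $l(z)\le t$.

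(T1) If $l(y)=N$ and $K^t(y\mid z)\le N-c\log t$, then $T$ accepts with probability at least $3/4$.

(T2) For uniform $y\in\{0,1\}^N$, $T$ accepts with probability at most $1/4$.

A *plain test* need only work for $z=\Lambda$. A test *with advice* may use polynomially many advice bits depending on $t$.

Any algorithm that approximates $K^t(y\mid z)$ within $O(\log t)$ gives a conditional test. Finitely many values of $t$ do not matter, since increasing $c$ makes (T1) vacuous for them. We shall obtain several tests from the following observation.

**Threshold Rule.** Suppose that from $z$, $1^t$ and $N$ we can evaluate in polynomial time a distribution $\pi$ on $\{0,1\}^N$, such that $\pi(y)\ge 2^{-K^t(y\mid z)}t^{-O(1)}$ whenever $K^t(y\mid z)\le N$. Then accepting exactly when $\pi(y)\ge4\cdot2^{-N}$ is a test.

**Definition.** *Hypothesis (G)* says that a deterministic polynomial time algorithm, on input $1^S$, lists strings of length $S$ such that every circuit of size at most $S$ accepts a fraction of the list within $1/S$ of its acceptance probability.

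Under (G), acceptance probabilities of circuits can be estimated deterministically in polynomial time, to any inverse polynomial accuracy. We use three published results, besides the minimax theorem and Hoeffding's inequality.

**Generator Theorem** [IW]. *If some language decidable in time $2^{O(j)}$ needs circuits of size $2^{\Omega(j)}$ at all large input lengths $j$, then (G) holds.*

**Leftover Hash Lemma** [HILL]. *Let $v$ be uniform on a nonempty set $B\subseteq\{0,1\}^n$, and let $A$ be an independent uniform $\ell\times n$ matrix over GF(2). Then $(A,Av)$ is within statistical distance $\frac12\sqrt{2^\ell/|B|}$ of uniform.*

**Average-Case Theorem** [BFP]. *If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, then (G) holds.*

### 1.3. Outline of the Paper

Section 2 prepares the tool for strings of a fixed length. We need it for arbitrary circuits, and with a domination factor close to one. Section 3 contains the main results: the characterization for infinite sequences (Theorem 2) and the equivalence with learning (Theorem 3). Section 4 classifies the possible growth rates of the regret (Theorem 4).

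## 2. Discrete Sample Spaces

**Definition.** A *forecaster* of length $n$ is a circuit that maps each $x$ with $l(x)<n$ to a binary fraction strictly between 0 and 1, read as the probability that the next bit is 1.

A forecaster defines a distribution $\nu$ on $\{0,1\}^n$. Its prefix probabilities can be computed exactly in polynomial time. Given a prefix, we can also build in polynomial time a circuit that samples the rest of the string exactly.

**Theorem 1.** *Assume (G).*

*(i) If there is a conditional test, then a polynomial time algorithm, given a circuit $C$ and $1^q$, outputs a forecaster $\nu$ with $\nu(x)\ge(1-1/q)\,Q_C(x)$ for all $x$.*

*(ii) Let circuits $C_k$ be computable from $1^k$ in polynomial time. If there is a plain test, then the same can be done for $C_k$, given $1^k$ and $1^q$.*

*The statements also hold when both the test and the algorithm take advice.*

We first show that weights satisfying a rough Kraft inequality below *every* prefix can be turned into a forecaster. This uses the backtracking walk of Sinclair and Jerrum [SJ].

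**Lemma 1.** *Assume (G). Let a given circuit compute positive rational weights $w(v)$ for $l(v)\le n$. Suppose that, for all $u$,*
$$W(u):=\sum_{v\succeq u}w(v)\le\Gamma\,w(u).\tag{1}$$
*In time polynomial in the circuit size, $n$, $\Gamma$ and $q$, one can build a forecaster with $\nu(x)\ge(1-1/q)\,w(x)/W(\Lambda)$ for all $x$ of length $n$.*

**Proof.** Give the root of the tree of strings an extra parent. From a node $v$, walk to its parent, to $v0$, or to $v1$, with probabilities proportional to $w(v)$, $w(v0)$ and $w(v1)$. From a leaf, walk to its parent.

Let $\tau$ be the time needed to reach the parent of $u$ from $u$, and let $h(u)=\mathbf E\tau$. This is finite, because the tree is finite and the weights are positive. Conditioning on the first step gives
$$w(u)h(u)=w(u)+\sum_{b}w(ub)\bigl(1+h(ub)\bigr),$$
where the sum is empty at a leaf. Induction from the leaves yields
$$h(u)=2W(u)/w(u)-1\le2\Gamma.\tag{2}$$
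From any descendant of $u$, the expected time to reach the parent of $u$ is therefore at most $2\Gamma(n+1)$. By Markov's inequality,
$$\mathbf E\bigl(\tau-\min(\tau,H)\bigr)\le\frac{2\Gamma}{H}\cdot2\Gamma(n+1).$$

Let $\varepsilon=1/(3nq)$, and let $H$ be the least power of two that makes this bound at most $\varepsilon/3$. A circuit can simulate $H$ steps of the walk, with statistical error at most $\varepsilon/(3H^2)$ per step. Let it accept if a uniform element of $\{1,\dots,H\}$ is at most $\min(\tau,H)$. Estimating its acceptance probability within $\varepsilon/(3H)$ determines $h(u)$ within $\varepsilon$. By (2), we obtain a deterministic estimate $\widetilde W(u)$ of relative error at most $\varepsilon$.

Now put
$$p_b=\frac{\widetilde W(ub)}{\widetilde W(u0)+\widetilde W(u1)}\ge(1-2\varepsilon)\frac{W(ub)}{W(u)}.$$
Let $\nu(1\mid u)$ be a binary fraction of $O(\log(1/\varepsilon))$ bits strictly between $(1-\varepsilon)p_1$ and $(1-\varepsilon)p_1+\varepsilon$. Then $\nu(b\mid u)\ge(1-3\varepsilon)W(ub)/W(u)$ for both values of $b$. Multiplying along $x$ proves the lemma. □

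Next we obtain such weights from a test. Hashing successive parts of a string is familiar from pseudorandom generators [HILL, HRV] and from chain rules for time bounded complexity [HN3, KK]. Those chain rules lose a logarithmic term for each part. Here we charge for the parts explicitly and let a dynamic program choose them.

**Lemma 2.** *In either case of Theorem 1, suppose that the circuit $C$ is injective, with $r$ inputs and $n$ outputs. There are polynomial time computable weights $w$, and a polynomially bounded $\Gamma$, such that (1) holds, $w(\Lambda)=1$, and $w(x)\ge2^{-r}/\Gamma$ on the range of $C$.*

**Proof.** Put
$$N=n^2(n+1),\qquad \delta=\frac1{4(n+1)},\qquad \beta=2\lceil\log(n+1)\rceil+1.$$
A *plan* for a string $x$ of length at most $n$ is a list $\sigma=((i_1,\ell_1),\dots,(i_J,\ell_J))$ with $0<i_1<\dots<i_J\le l(x)$ and $0\le\ell_j\le n$. Its *value* is $\mathrm{val}(\sigma)=\sum_j(\ell_j-\beta)$.

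The plan defines a random string $Y(\sigma,x)$ of length $N$.

1. Write down $n^2$ independent uniform vectors of $n$ bits.
2. For $j=1,\dots,J$, take the next $\ell_j$ unused vectors. Write their inner products modulo 2 with the first $i_j$ bits of $x$, padded with zeros.
3. Fill the remaining positions with fresh uniform bits.

Suppose $x$ is in the range of $C$. Given $C$, any value of $Y(\sigma,x)$ is described by the preimage of $x$, the plan, and the bits written in steps 1 and 3. The plan takes $J\beta+1$ bits. The description is self-delimiting and has length
$$N+r-\mathrm{val}(\sigma)+O(1).$$
In case (ii), another $O(\log k)$ bits describe $C$. Fix a polynomially bounded $t$ that exceeds the decoding time, $N$, and the description length of $C$, and also $k$ in case (ii).

Let $\alpha(\sigma,x)$ be the probability that the test accepts $Y(\sigma,x)$, with condition $C$ in case (i) and $\Lambda$ in case (ii). By (T1), there is $\Delta=O(\log t)$ such that
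$$x\in\mathrm{range}(C),\ \ \mathrm{val}(\sigma)\ge r+\Delta\quad\Longrightarrow\quad\alpha(\sigma,x)\ge3/4.\tag{3}$$

Estimate $\alpha$ deterministically within $\delta/4$. Call a plan with $J$ pairs *admissible* for $x$ if the estimate is at most $1/4+(J+1)\delta$. Then
$$\begin{aligned}\text{admissible}&\ \Longrightarrow\ \alpha\le1/4+(J+5/4)\delta<3/4,\\ \text{not admissible}&\ \Longrightarrow\ \alpha>1/4+(J+3/4)\delta.\end{aligned}\tag{4}$$
The empty plan is admissible by (T2). If appending one pair destroys admissibility, then by (4) it raises $\alpha$ by more than $\delta/2$. In particular, appending a pair with $\ell=0$ preserves admissibility.

**Weighting Algorithm.** Let $\sigma_\Lambda$ be the empty plan. For a nonempty string $v$:

1. Compute $\sigma_u$ for all proper prefixes $u$ of $v$, in order of length.
2. For each such $u$, find the largest $\ell\le n$ for which $\sigma_u$ followed by $(l(v),\ell)$ is admissible for $v$. Call it $\ell(u,v)$.
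3. Among these extended plans, let $\sigma_v$ be one of greatest value, breaking ties by the shortest $u$.

Set $w(v)=2^{-\mathrm{val}(\sigma_v)}$.

Only one plan is kept per prefix, so this takes polynomial time. Clearly $w(\Lambda)=1$. Every $\sigma_v$ is admissible, so (3) and (4) give $w(x)>2^{-r-\Delta}$ on the range of $C$. It remains to prove (1).

**Claim.** Fix $u$, a length $i>l(u)$, and $1\le\ell\le n$. Let $B$ be the set of extensions $v$ of $u$, of length $i$, for which $\sigma_u$ followed by $(i,\ell)$ is not admissible. Then $|B|<2^\ell/\delta^2$.

**Proof.** Suppose $B$ is nonempty, and draw $v$ uniformly from it. The acceptance probability for the extended plan exceeds $\alpha(\sigma_u,u)+\delta/2$.

The earlier inner products depend only on $u$ and on the earlier vectors. Thus all of the random string, except the $\ell$ new vectors and their inner products, is independent of those vectors and of $v$. Replacing the new inner products by uniform bits gives exactly $Y(\sigma_u,u)$. The Leftover Hash Lemma now gives $\delta/2<\frac12\sqrt{2^\ell/|B|}$. □

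If $\ell(u,v)=\ell<n$, then $v$ belongs to the set in the Claim for $\ell+1$. At most $2^n$ strings of length $i$ have $\ell(u,v)=n$. Hence
$$\sum_{v\succeq u,\ l(v)=i}2^{-\ell(u,v)}\le\frac{2n}{\delta^2}+1.$$
Step 3 ensures $w(v)\le2^{\beta-\ell(u,v)}w(u)$ for *every* proper prefix $u$ of $v$. Summing over $i$,
$$W(u)\le\bigl(1+2^\beta n(2n/\delta^2+1)\bigr)\,w(u).$$
Take $\Gamma$ to be the larger of this factor and $2^\Delta$. □

**Proof of Theorem 1.** Replace $C$ by $\rho\mapsto C(\rho)\rho$, and drop the last $r$ forecasts at the end. The new circuit is injective, and membership in its range $X$ is easy to decide. Take $w$ and $\Gamma$ from Lemma 2. Put $\theta=1/(2q\Gamma)$ and
$$w'(v)=\theta\,w(v)+2^{-r}\,[v\in X].$$
Then $\theta w\le w'\le(\theta+\Gamma)w$. So $w'$ satisfies (1) with the polynomially bounded constant $(1+\Gamma/\theta)\Gamma$. Its total weight is at most $1+1/(2q)$. Lemma 1, applied with $2q$, gives for $x\in X$
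$$\nu(x)\ge\frac{1-1/(2q)}{1+1/(2q)}\,2^{-r}\ge(1-1/q)\,2^{-r}.$$
The descriptions behind (3) do not mention the test, so advice for the test changes nothing in the argument. □

## 3. Continuous Sample Spaces

**Definition.** The source $Q^*$ works as follows.

1. Copy coin flips to the output up to and including the first 0. If this gives $1^k0$, put $s=2^k$.
2. Copy $s$ further coin flips. Call them $u$.
3. Repeat forever: run $U$ for $s$ steps, with condition $u$ and fresh coin flips as its program. Write its output, padded with zeros to a *block* of length $s$. Write $0^s$ if it has not halted.

For $v=1^k0u$ we have $Q^*(v)=2^{-k-1-s}$. Given $v$, the blocks are independent and identically distributed, and
$$Q^*(y\mid v)\ge2^{-K^s(y\mid u)}.\tag{5}$$

**Theorem 2.** *The following are equivalent.*

*(a) For every polynomial $g$, some predictor dominates $\mathbf M_g$.*

*(b) For every source $Q$ and every $\eta>0$, some predictor satisfies $\mu(x)\ge(1-\eta)Q(x)$ for all $x$.*

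*(c) Some predictor has regret $O(\log n)$ against $Q^*$.*

*(d) Hypothesis (G) holds and there is a conditional test.*

By item (3) of Section 1.2, (b) implies (a), and (a) implies (c). The next two subsections close the cycle.

### 3.1. Removing the Horizon

Switching to a new forecaster whenever the horizon is reached does not suffice. The new forecaster has more time, and may give the past a much higher probability than we gave it. It is then free to lose that surplus on the future, and we inherit only the loss. We avoid this by making each forecaster responsible for the belief of its predecessor about the coin flips of the source.

**Lemma 3.** *Condition (d) implies (b). The same holds if both the test and the predictor take advice.*

**Proof.** Let $g$ be an increasing polynomial such that the first $g(n)$ coin flips determine the first $n$ bits of the source. We use lengths $0=n_0<n_1<n_2<\cdots$, with $n_{j+1}=n_j^d$ for $j\ge1$. The constants $d$ and $n_1$ are chosen below.

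Put $r_0=0$, and $r_j=g(n_j)$ for $j\ge1$. Say that $\rho\in\{0,1\}^{r_j}$ *produces* the first $n_j$ bits that the source writes on these coin flips. Let $\gamma_j=\prod_{i=1}^j(1-1/n_i)$.

For each $x$ of length $n_j$ we define $\mu(x)$ and a circuit $D_x$ with $r_j$ outputs. The description of $D_x$ will have length at most $n_{j+1}$, and we maintain
$$\mu(x)\,Q_{D_x}(\rho)\ge\gamma_j\,2^{-r_j}\qquad\text{whenever }\rho\text{ produces }x.\tag{6}$$
For $j=0$, take $\mu(\Lambda)=1$ and the empty circuit.

**Prediction Algorithm** (one stage, starting from $x$ of length $n_j$).

1. Build a circuit $C_x$ that draws $\rho$ from $D_x$, and appends a uniform string $\rho'$ of length $r_{j+1}-r_j$. It computes the last $n_{j+1}-n_j$ bits $y$ of the string produced by $\rho\rho'$, and outputs $y\rho\rho'$.
2. Apply Theorem 1(i) to $C_x$, with $q=n_{j+1}$. Call the forecaster $\nu_x$.
3. Put $\mu(xy)=\mu(x)\nu_x(y)$ for $l(y)\le n_{j+1}-n_j$.
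4. When $l(xy)=n_{j+1}$, let $D_{xy}$ sample the remaining $r_{j+1}$ bits from $\nu_x(\cdot\mid y)$.

Suppose that $\rho\rho'$ produces $xy$. Then $\rho$ produces $x$, and
$$\begin{aligned}\mu(xy)\,Q_{D_{xy}}(\rho\rho')&=\mu(x)\,\nu_x(y\rho\rho')\\&\ge(1-1/n_{j+1})\,\mu(x)\,Q_{D_x}(\rho)\,2^{-l(\rho')}\\&\ge\gamma_{j+1}\,2^{-r_{j+1}}.\end{aligned}$$
So (6) is preserved.

Since $D_x$ has length at most $n_{j+1}$, one stage takes time bounded by a fixed polynomial in $n_{j+1}$. This polynomial depends on the source and on the algorithm of Theorem 1, but not on $j$, $d$ or $n_1$. Choose $d\ge2$ so that it is at most $n^d$ for all $n\ge2$. Then $D_{xy}$ has length at most $n_{j+2}$, as required.

If $j\ge1$ and $n_j<l(x)\le n_{j+1}$, then $n_{j+1}\le l(x)^d$. Hence all stages needed for $\mu(x)$ run in time polynomial in $l(x)$, and $\mu$ is a predictor.

Finally, choose $n_1$ so large that $\sum_{j\ge1}1/n_j\le\eta$. Summing (6) over all $\rho$ that produce $x$ gives $\mu(x)\ge(1-\eta)Q(x)$ at each length $n_j$. Additivity gives it at all other lengths. □

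### 3.2. Hiding a Condition in a Prefix

To *extend a string against* $\mu$ means to append, again and again, a bit of conditional probability at most $1/2$.

The next lemma is in the spirit of the Kučera–Gács theorem [Ku, Ga], which codes an arbitrary sequence into a random one. See [NAT] for resource bounded versions. Our code is a pseudorandom mask.

**Lemma 4.** *Assume (G). There is a constant $c_0$ with the following property. Let $\mu$ be a predictor of time or circuit size $O(n^a)$, for an integer $a\ge1$, with regret $R$ against $Q^*$. For all large $t$ and all $z$ with $l(z)\le t$, one can compute a string $v$ such that*
$$\log\frac1{\mu(y\mid v)}\le K^t(y\mid z)+R(t^{c_0a})+O(\log t)\qquad\text{for all }l(y)\le t.\tag{7}$$
*The computation takes time polynomial in $t$, using the advice of $\mu$ if there is any.*

**Proof.** Put $m=l(z)$ and $S=t^{3a}$. Consider the following fixed decoder, which has a string $u$ as its condition.

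1. Read $m$, $S$ and an index from the program.
2. Compute the list given by (G) for $S$. Let $e$ be the first $m$ bits of the indexed entry.
3. Add $e$ modulo 2 to the first $m$ bits of $u$.
4. Simulate $U$ on the rest of the program, with the result of step 3 as condition.

For a $t$-step computation in step 4, all of this takes at most $t^{c_1a}$ steps on $U$ when $t$ is large. The constant $c_1\ge1$ is independent of $a$, $\mu$ and $u$. Let $s=2^k$ be the least power of two that is at least $t^{c_1a}$.

At least half of all strings $e$ of length $m$ satisfy
$$\mu\bigl(1^k0\,(z\oplus e)\bigr)\le2^{1-m},$$
since these values sum to at most 1. For large $t$ the argument of $\mu$ has length at most $2t$, so a circuit of size $S$ checks the inequality. Therefore some entry of the list supplies such an $e$, and we can find it.

Extend $1^k0(z\oplus e)$ against $\mu$ to $v=1^k0u$ with $l(u)=s$. Then $\mu(v)\le2^{1-s}$. The decoder shows that
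$$K^s(y\mid u)\le K^t(y\mid z)+O(\log t).$$
With $c_0=c_1+1$, we have $l(vy)\le t^{c_0a}$ for large $t$. By (5),
$$\mu(y\mid v)\ge2^{-R(t^{c_0a})}\,\frac{Q^*(vy)}{\mu(v)}\ge2^{-R(t^{c_0a})-k-2-K^s(y\mid u)}.$$
Since $k=O(\log t)$, this proves (7). □

**Proof of Theorem 2.** It remains to derive (d) from (c). Let $\mu$ have regret $O(\log n)$ against $Q^*$.

We first prove (G). Let $N=2^j$ and $s=2^k=N^d$, for a large integer constant $d$. Extend $1^k0$ against $\mu$ by $s+N$ bits, obtaining $1^k0uy$ with $l(y)=N$. This string has $\mu$-measure at most $2^{-s-N}$. By (5) and the regret bound,
$$K^s(y\mid u)\ge N-O(\log N).$$
If $y$ were the truth table of a circuit of size $\sqrt N$, then, for $d$ large enough, we would have $K^s(y\mid u)=O(\sqrt N\log N)$. So for all large $j$ the table $y$ needs circuits of size greater than $2^{j/2}$. It is computable in time $2^{O(j)}$, and the Generator Theorem gives (G).

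Now Lemma 4 applies, and the last two terms of (7) are $O(\log t)$. The Threshold Rule, with $\pi(y)=\mu(y\mid v)$, gives a conditional test. □

**Remark.** Condition (a) is Solomonoff induction in polynomial time with its original guarantee. Suppose a program of $k$ bits makes the monotonic machine sample $Q$ within the deadlines $g$. Then the regret against $Q$ is at most $k+O(1)$ for all time. If the program is deterministic, guessing the more probable bit makes at most $k+O(1)$ mistakes on the entire infinite sequence.

### 3.3. Learning Under All Distributions

For a concept $f:\{0,1\}^n\to\{0,1\}$, let $K^t(f)$ be the least length of a program on which $U$, for every condition $x\in\{0,1\}^n$, prints $f(x)$ and halts within $t$ steps. Concepts with small circuits have small $K^t$ for a polynomially bounded $t$.

A *learner* is a probabilistic algorithm that runs in time polynomial in given parameters $n$, $t$ and $m$. It may draw unlabeled examples from an unknown distribution $P$ on $\{0,1\}^n$. In each of $m$ rounds it receives a new example $x$ from $P$, announces probabilities for the two labels, and is then told $f(x)$. Its loss in the round is $\log(1/p)$, where $p$ is the probability it gave to $f(x)$.

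**Definition.** The learner attains the *Bayes rate* if, for every $P$ and every $f$, its expected total loss is at most $K^t(f)+1$.

Up to one bit, this is the guarantee of the exponential time Bayesian mixture over all programs. It implies learning in Valiant's sense. Stop before a uniformly chosen round, and use as hypothesis the label that the learner would favor. A wrong label costs at least one bit, so the expected error is at most $(K^t(f)+1)/m$.

**Theorem 3.** *The conditions of Theorem 2 hold if and only if (G) holds and some learner attains the Bayes rate.*

The proof follows the link between learning and refutation in [Va], while keeping track of the exact loss. Replacing future examples by fresh ones is the random playout of [RSS].

**Proof.** 'Only if'. For a tuple $\mathbf x=(x_1,\dots,x_m)$, let $C_{\mathbf x}$ be the following circuit. Its input is a program tape of $t$ bits. It runs $U$ on this tape for $t$ steps with each condition $x_i$, and outputs the $m$ resulting bits, using 0 by default. Theorem 1(i), with $q=2$, gives a forecaster with
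$$\nu_{\mathbf x}\bigl(f(x_1)\cdots f(x_m)\bigr)\ge2^{-K^t(f)-1}.\tag{8}$$

In round $i$, the learner completes $x_1,\dots,x_i$ to a tuple of length $m$ with fresh unlabeled examples. It applies the forecaster of that tuple to the $i-1$ known labels. The completed tuple has the same distribution as the true one. So the expected loss in round $i$ equals the expected loss of $\nu_{\mathbf x}$ at position $i$. Sum over $i$ and use (8).

'If'. We construct a conditional test. Given $y$ of length $N$, $z$ and $1^t$, let $P$ be uniform on equal length encodings of the pairs $(j,z)$, for $1\le j\le N$. Give $(j,z)$ the label $y_j$.

If $K^t(y\mid z)$ is finite, these labels agree with a concept $f$ such that $K^{t'}(f)\le K^t(y\mid z)+O(\log t)$, where $t'$ is polynomial in $t$. The program for $f$ contains $t$, the program for $y$, and the length of that program. It runs that program for at most $t$ steps on the second component of its input, and returns the requested bit, or 0 by default.

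Run the learner $4N$ times independently on these labels, with parameters $t'$ and $m=2N^2$. Put $B=N-\log(16N)$. Accept if in some run all $N$ pairs occur in the $m$ rounds and the total loss is at most $B$.

To prove (T2), fix the examples and coin flips of a run in which all pairs occur. The learner then defines a distribution on label sequences, and different strings $y$ give different label sequences. At most $2^B$ of them have loss at most $B$. So one run accepts a uniform $y$ with probability at most $1/(16N)$, and the test accepts with probability at most $1/4$.

To prove (T1), suppose $K^t(y\mid z)\le N-c\log t$ for a large constant $c$. The expected loss is then at most $B-1$. By Markov's inequality, the loss is at most $B$ with probability at least $1/N$. Some pair fails to occur with probability at most $Ne^{-2N}\le1/(2N)$. Each run therefore succeeds with probability at least $1/(2N)$, and the test accepts with probability at least $1-e^{-2}>3/4$. □

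## 4. Continuous Sample Spaces and Unbounded Regret

If bounded regret is impossible, one might expect any growth rate between $\log n$ and $n$ to be a candidate for the optimum. We show that only two possibilities remain. As in [LV], we allow a table to be precomputed once and for all. Ours has polynomial size, so we are dealing with predictors with advice.

**Definition.** For a source $Q$ and an integer $a\ge2$, let $e_Q(a)$ be the infimum of all $e\ge0$ such that some predictor of circuit size $O(n^a)$ has regret $O(n^e)$ against $Q$.

The uniform measure shows that $e_Q(a)\le1$.

**Theorem 4.** *Assume (G), and let tests and predictors take advice. Exactly one of the following holds.*

*(I) There is a conditional test. Every source can be predicted with regret bounded by any prescribed positive constant.*

*(II) There is a plain test but no conditional test. As $a\to\infty$, we have $e_Q(a)=O(1/a)$ for every source $Q$, and $e_{Q^*}(a)=\Theta(1/a)$.*

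*(III) There is no plain test, and $e_{Q^*}(a)=1$ for every $a$.*

In particular, regret $n^{0.99}$ against $Q^*$ can always be improved to $n^{0.01}$, and regret $n^{o(1)}$ can always be improved to a constant. The proof consists of three lemmas.

**Lemma 5.** *Assume (G) and a plain test. For every source $Q$ there is a constant $d$ such that, for every integer $b\ge2$, some predictor of time $O(n^{db})$ has regret $O(n^{1/b})$. The predictor takes advice if the test does.*

**Proof.** The circuits that sample bits $k+1,\dots,k'$ of the source, for $k<k'$, form a single uniform family. Theorem 1(ii), with $q=2$, supplies their forecasters in time bounded by a fixed polynomial in $k'$.

Let $\nu_j$ be the measure that uses the forecaster for bits $2^j+1,\dots,2^{bj}$, and gives probability $1/2$ to each bit at all other positions. The probability of a segment is at least the probability of a prefix containing it. Hence
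$$\nu_j(x)\ge2^{-2^j-1}Q(x)\qquad\text{for }l(x)\le2^{bj}.$$

Put $\mu=\sum_{j\ge1}2^{-j}\nu_j$, and let $l(x)=n\ge2$. If $2^j\ge n$, then $\nu_j(x)=2^{-n}$, and these terms can be summed in closed form. The other terms have horizon at most $n^b$. This gives the time bound.

The least $j$ with $n\le2^{bj}$ has $2^j\le2n^{1/b}$. So the regret is at most $2^j+j+1=O(n^{1/b})$. □

The next proof is a quantitative form of the locking sequence argument of Blum and Blum [BB].

**Lemma 6.** *If a predictor with advice has regret $O(n^{1-\varepsilon})$ against $Q^*$, for some $0<\varepsilon<1$, then there is a plain test with advice.*

**Proof.** Given $t$, take $s=2^k\ge t$, polynomial in $t$, such that $K^s(y\mid u)\le K^t(y)+O(1)$ for all $y$ and $u$. Extend $1^k0$ against $\mu$ to $v_0=1^k0u$ with $l(u)=s$. Then $Q^*(v_0)/\mu(v_0)\ge2^{-k-1}$.

As long as possible, append to the current string $v$ a block $x$ with $\mu(x\mid v)<\frac12Q^*(x\mid v)$. Each such block doubles the ratio $Q^*/\mu$. After $m=\lceil s^{2/\varepsilon}\rceil$ blocks, the regret would be at least $m-k-1$. But it is $O((ms)^{1-\varepsilon})=O(m/s)$. So for large $t$ the process stops earlier, at a string $v$ of polynomial length.

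At this $v$, every block satisfies $\mu(x\mid v)\ge\frac12Q^*(x\mid v)$. Since the blocks are independent and identically distributed, (5) gives $\mu(y\mid v)\ge2^{-K^t(y)-O(1)}$. Take $v$ as advice and apply the Threshold Rule. □

For conditional tests we use a minimax argument for logarithmic loss, of the kind found in [VZ].

**Lemma 7.** *Assume (G). There is a constant $c>0$ such that, if for some integer $a\ge1$ a predictor of circuit size $O(n^a)$ has regret $O(n^{c/a})$ against $Q^*$, then there is a conditional test with advice.*

**Proof.** Fix a large $t$ and $N\le t$. Let $F$ be the set of pairs $(z,y)$ with $l(z)\le t$, $l(y)=N$ and $K^t(y\mid z)\le N$. We may suppose $F$ is nonempty. Note that $|F|\le2^{2t+1}$.

Concatenating programs shows that, for a constant $d\ge3$ and any $t$ pairs from $F$,
$$K^{t^d}(y_1\cdots y_t\mid z_1,\dots,z_t)\le\sum_jK^t(y_j\mid z_j)+O(1).$$
Put $c=1/(2dc_0)$. Apply Lemma 4 with time bound $t^d$ and condition $(z_1,\dots,z_t)$. The regret term in (7) is $O(\sqrt t)$. We obtain a string $v$, depending only on the $z_j$, with
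$$\sum_{j=1}^t\left(\log\frac1{\mu(y_j\mid vy_1\cdots y_{j-1})}-K^t(y_j\mid z_j)\right)\le t.\tag{9}$$

A *rule* consists of an index $j$ and a pair from $F$ for each index other than $j$. Given $z$, the rule sets $z_j=z$, computes $v$, and forms the distribution
$$\pi(y\mid z)=\tfrac12\,\mu(y\mid vy_1\cdots y_{j-1})+\tfrac12\,2^{-N}.$$
Its *excess* on $(z,y)\in F$ is $\log(1/\pi(y\mid z))-K^t(y\mid z)$. This lies between $-t$ and $t+1$.

Take any distribution on $F$. Draw all $t$ pairs independently from it, and draw $j$ uniformly. By (9), the expected excess on the $j$th pair is at most 2. That pair is independent of the rule, so some fixed rule has expected excess at most 2.

By the minimax theorem, there is a distribution on rules with expected excess at most 2 on *every* pair of $F$. By Hoeffding's inequality and a union bound, some list of $O(t^3)$ rules has average excess at most 3 on every pair. Let $\bar\pi$ be the average of their distributions. Concavity of the logarithm gives
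$$\bar\pi(y\mid z)\ge2^{-K^t(y\mid z)-3}\qquad\text{for all }(z,y)\in F.$$
Take the lists for all $N\le t$ as advice, and apply the Threshold Rule. □

**Proof of Theorem 4.** A conditional test is also a plain test, so the three hypotheses on tests are exclusive and exhaustive. Lemma 3 proves (I). Lemmas 5 and 7 give the upper and lower bounds in (II). Lemma 6 proves (III). □

The middle case has a version without advice, under familiar hypotheses.

**Corollary.** *Suppose that $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, but that circuits are not polynomially learnable in Valiant's model. Then the best regret exponent against $Q^*$, among predictors of time $O(n^a)$ without advice, is $\Theta(1/a)$.*

**Proof.** The Average-Case Theorem gives (G). A plain test is obtained as in [H]. Run an errorless average-case algorithm for the NP question whether $K^t(y)\le l(y)-3$. Cut it off at a polynomial time bound that it exceeds on at most $1/8$ of the strings $y$, and accept unless it answers no. At most $1/8$ of the strings are yes-instances, so (T2) holds. Lemma 5 now gives the upper bound.

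For the lower bound, let $m\ge n,t$. For a constant $d$, the labels of $m$ examples have $K^{m^d}$-complexity at most $K^t(f)+O(1)$, given the examples. Suppose a predictor of time $O(n^a)$ has regret $O(n^{1/(2dc_0a)})$. Lemma 4 then supplies a replacement for $\nu_{\mathbf x}$ in the proof of Theorem 3, with total loss $K^t(f)+O(\sqrt m)$. The resulting hypothesis has expected error at most $(K^t(f)+O(\sqrt m))/m$ under every distribution. Taking $m$ polynomially large and using Markov's inequality, we learn all circuits, a contradiction. □

**Remark.** Our proofs remain valid relative to an oracle. Relative to the oracle of [HN1], the polynomial hierarchy is easy on average and circuits are not polynomially learnable. Hypothesis (G) holds there, since the lexicographically first hard truth tables are specified by a tally language in the hierarchy. In that world the distributions of Theorem 1(ii) are dominated at each fixed length, but no predictor dominates $Q^*$. So no relativizing argument passes from the discrete polynomial time theory to the continuous one.

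## 5. Concluding Remarks

Li and Vitányi sought a single simple distribution that is complete for learning under all simple distributions. For polynomial time prediction of infinite sequences, one simple source is complete for more. Dominating $Q^*$ is equivalent, given pseudorandom generators, to learning at the Bayes rate under all distributions.

These results are equivalences, and they do not decide which case of Theorem 4 holds. If P = NP, it is (I). If one-way functions secure against circuits exist, there is no plain test [HILL], and it is (III).

We leave three questions. Does the classification hold for predictors without advice? Does learning all circuits from *any* polynomial number of examples already give a conditional test? And do conditional tests suffice when an adversary chooses the examples one at a time, as in mistake bounded learning?
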